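# THE GOLDEN RATIO AND THE WORST CASE OF DIRECT REDUCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geoffrion's reduction procedure solves a concave program over a convex set $X$ by adding violated constraints and deleting amply satisfied ones. We determine the exact exponential rate at which its worst-case number of subproblems grows with $m$, the number of constraints outside $X$. The number of variables is unrestricted. Adding only the most violated constraint gives $2^{m+o(m)}$ subproblems. Adding every violated constraint gives $\varphi^{m+o(m)}$, where $\varphi$ is the golden ratio.

More generally, let up to $\theta m$ of the most violated constraints be added at a time, and let a constraint be deleted after $k$ slack iterations, with $k$ fixed. Then the base is $\max\{\lambda_k,2^{1-k\theta}\}$, where $\lambda_k>1$ solves $\lambda^{k+1}=\lambda^k+1$. These bases are approached by strictly concave programs with only non-negativity constraints, and by linear programs in which $X$ is a flow polytope with $O(m)$ arcs.

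---

The reduction procedure of Geoffrion [7] leaves open the choice of the set $v$ of constraints to be added at each iteration. Geoffrion weighs a small $v$, which makes reoptimization easy, against a large one, which he expects to make the subproblems few. We ask exactly how much a large $v$ can be guaranteed to save. Implementations often postpone deletion by means of an age limit (see, e.g., [12, §4.6]), so we ask the same of that device.

Suppose that all violated constraints are added and none is ever deleted. Then a linear program in $n$ variables takes $O(n)$ iterations, because a later basis meets every earlier set of violated constraints [3; 1, Lemma 3.2; 15]. For the special programs of linear programming decoding, such a bound is also stated with deletion [14, Th. 2]. Our examples show that it does not extend to linear programs in general. Exponential lower bounds are known for related methods, such as the Simplex method [10] and globally optimizing strategy improvement for parity games [5]. We know of no earlier determination of the growth rate of the reduction procedure.

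The constants that appear are familiar in extremal set theory, from a Sperner-type theorem of Körner and Simonyi [11] and its extension by Gargano, Körner and Vaccaro [6]. Their codes are an essential ingredient here. A code, however, is an unordered collection of configurations, while the procedure must pass from each configuration to the next. Most of our work goes into making these passages at no loss in the exponent, and into realizing them by small linear programs.

Section I states the procedure and proves an upper bound. Section II shows that its exponential rate is exact. The last section discusses what this means for the choice of $v$, and what remains unsettled.

## I. THE PROCEDURE AND AN UPPER BOUND

Let $f,g_1,\dots,g_m$ be concave on a convex set $X\subseteq R^n$, and put $M=\{1,\dots,m\}$. For $S\subseteq M$ consider

$$(P_S)\qquad \text{Maximize}_{x\in X}\ f(x)\quad\text{subject to}\quad g_h(x)\ge 0,\ h\in S.$$

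The problem to be solved is $(P)=(P_M)$. Given an optimal solution $x^S$ of $(P_S)$, write
$$V_S=\{h\in M:g_h(x^S)<0\},\qquad E_S=\{h\in S:g_h(x^S)=0\}.$$
We assume that the first subproblem has an optimal solution, and that each later one either has an optimal solution or is infeasible. The hypotheses of [7] ensure this. Throughout, $k\ge1$ is an integer and $K=k+1$.

### The Procedure with Age Limit k

**Step 0:** Choose an initial set $S$, give its members age zero, and put $\bar f=\infty$.

**Step 1:** Solve $(P_S)$. Stop if it is infeasible or if $V_S=\emptyset$.

**Step 2:** Choose $v\subseteq M$ meeting $V_S$. If $f(x^S)<\bar f$, put $\bar f=f(x^S)$, raise by one the age of each member of $S-E_S$, and delete those whose age is now $k$. In either case, add $v$ to $S$, give each member of $E_S\cup v$ age zero, and return to Step 1.

For $k=1$ this is exactly Geoffrion's procedure, including its safeguard against cycling.

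Let $1\le r\le m$. We say that $v$ has *width* $r$ if $|v\cap V_S|\ge\min\{r,|V_S|\}$. Width 1 is no restriction, and width $m$ means $v\supseteq V_S$. The *greedy* choice of width $r$ consists of just the $\min\{r,|V_S|\}$ most violated constraints. Let $N(m,k,r)$ be the largest number of subproblems in any run with choices of width $r$, over all programs with $m$ constraints, in any dimension and from any initial set.

### Counting the Subproblems

Consider a run with $T$ subproblems, and attach the subscript $t$ to the objects of iteration $t$. Put $A_t=v_t\cap V_t$.

**Lemma 1.1:** Let $t+k<T$ and $B_t=S_t\cap\dots\cap S_{t+k}$.

(a) $B_t$ misses each of $V_t,\dots,V_{t+k}$, and the sets $B_t,A_t,\dots,A_{t+k-1},V_{t+k}$ are pairwise disjoint.

(b) $B_t$ meets $V_s$ for every $s<t$.

*Proof:* A constraint of age zero at the end of an iteration belongs to the next $k$ subproblems. No subproblem's solution violates one of its own constraints. These two facts give (a), and the first also gives $E_t\subseteq B_t$.

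By Lemma 1.1 of [7], an optimal solution remains optimal when an amply satisfied constraint is removed. Hence $x_t$ is optimal for $(P_{E_t})$, and the optimal values never increase.

Let $s<t$. If $f(x_s)>f(x_t)$, then $x_s$ is infeasible in $(P_{E_t})$, so $V_s$ meets $E_t$. If $f(x_s)=f(x_t)$, no age is raised in iterations $s+1,\dots,t$. The non-empty set $A_s$ then lies in $S_t$ and has age zero at the end of iteration $t$, so $A_s\subseteq B_t$. ∎

We use the skew Bollobás theorem of Frankl [4] and Kalai [9]:

> Let $(W_i,B_i)$, $1\le i\le p$, be pairs of disjoint sets with $|W_i|\le a$ and $|B_i|\le b$. If $W_i$ meets $B_j$ whenever $i<j$, then $p\le\binom{a+b}{a}$.

Take the $\lfloor (T-1)/K\rfloor$ indices $t=1,K+1,2K+1,\dots$ with $t+k<T$. For each, choose a set $W_t$ among $V_t,\dots,V_{t+k}$ as follows.

(i) If one of these sets has fewer than $r$ members, let $W_t$ be a smallest one, of size $a\ge1$. Each of $A_t,\dots,A_{t+k-1},V_{t+k}$ has at least $a$ members, so $|B_t|\le m-Ka$.

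(ii) Otherwise let $W_t=V_{t+k}$, of size $a$. Then $|B_t|\le m-kr-a$. This case requires $Kr\le m$.

By Lemma 1.1, the skew theorem applies to the pairs $(W_t,B_t)$ having a given case and a given $a$. There are at most $\binom{m-ka}{a}$ of them in case (i), and at most $\binom{m-kr}{a}$ in case (ii). Put
$$\Phi_k(m)=\sum_{0\le a\le m/K}\binom{m-ka}{a}.$$
Summing over $a$ gives $\lfloor (T-1)/K\rfloor\le\Phi_k(m)-1+2^{m-kr}$.

Now $\Phi_k(m)$ counts the ordered sums of 1's and $K$'s with total $m$. It equals 1 for $0\le m\le k$, and thereafter $\Phi_k(m)=\Phi_k(m-1)+\Phi_k(m-K)$. Let $\lambda_k>1$ be the root of $\lambda^{k+1}=\lambda^k+1$. Induction gives
$$\lambda_k^{m-k}\le\Phi_k(m)\le\lambda_k^m.\tag{1}$$
We have proved

**Theorem 1.1:** For all $m,k,r$,
$$N(m,k,r)\le (k+1)\left(\Phi_k(m)+2^{m-kr}\right),$$
and the term $2^{m-kr}$ may be omitted if $(k+1)r>m$. In particular, Geoffrion's procedure with $v\supseteq V_S$ solves at most $2F_{m+1}$ subproblems, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

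No non-degeneracy assumption is needed.

## II. THE RATE IS EXACT

**Theorem 2.1:** Fix $k\ge1$. Let $1\le r(m)\le m$ with $r(m)/m\to\theta$, and put $\Gamma=\max\{\lambda_k,2^{1-k\theta}\}$. Then
$$\lim_{m\to\infty}N(m,k,r(m))^{1/m}=\Gamma .$$
More precisely, let $1<\gamma<\Gamma$. For all large $m$ there are a feasible program and an initial set for which the greedy choice of width $r(m)$ leads to at least $\gamma^m$ subproblems. The program may be taken in either of two forms:

(a) $X=R^m$, $g_h(x)=x_h$, and $f$ is strictly concave;

(b) $X$ is the set of unit flows through an acyclic network with $O(m)$ arcs, and $f$ and the $g_h$ are linear with integer coefficients of $O(m)$ bits. The implied constants depend on $k,\theta,\gamma$.

We first reduce the lower bound to the construction of a sequence of sets.

### Scripts

Given subsets $V_1,\dots,V_{T+k}$ of $M$, put
$$U_t=V_t\cup\dots\cup V_{t+k},\qquad Z_t=M-U_t,\qquad v_t=V_t-V_{t+1}.$$
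Call the sequence a *script* of length $T$ and width $r$ if, for $1\le t\le T$:

(C1) $v_t$ misses $V_{t+1},\dots,V_{t+k}$;

(C2) $V_s\not\subseteq U_t$ for $1\le s<t$;

(C3) $|v_t|=\min\{r,|V_t|\}\ge1$.

Let $D=2m(T+1)$. For $t\le T$ define $y^t\in R^m$ to be $-2D$ on $v_t$, $-D$ on $V_t-v_t$, $1$ on $U_t-V_t$, and $0$ on $Z_t$. Put $y^{T+1}=0$.

**Lemma 2.1:** Given a script, there is a program of form (a) on which the greedy choice of width $r$, started from $Z_1$, produces the violated sets $V_1,\dots,V_T$. The same happens on any program in which $X$ is the convex hull of points $x^1,\dots,x^{T+1}$, and $f$ and $g=(g_1,\dots,g_m)$ are linear with $f(x^t)=-t$ and $g(x^t)=y^t$.

*Proof:* For $t\le T$, $s\le T+1$ and $s\ne t$,
$$-s+\frac1{2m}\sum_{h\in Z_t}y^s_h<-t.\tag{2}$$
Indeed, if $s>t$ the sum is at most $m$. If $s<t$ it is at most $m-D$, by (C2).

For form (a), put $x^t=y^t$ and
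$$f(x)=\min_{1\le t\le T}\Big\{-t-\frac1{2m}\sum_{h\in Z_t}x_h-\delta\|x-y^t\|^2\Big\}.$$
For $\delta>0$ this function is strongly concave, so every subproblem has an optimal solution. For small $\delta$, (2) gives $f(x^t)=-t$ for all $t\le T$. The $t$-th term of the minimum then shows that $x^t$ is the unique optimal solution of $(P_{Z_t})$.

In the linear case, (2) says that $x^t$ is the unique maximizer over $X$ of $f+\frac1{2m}\sum_{h\in Z_t}g_h$. This function is at least $f$ on the feasible region of $(P_{Z_t})$, and equals $f$ at $x^t$. So again $x^t$ is the unique optimal solution of $(P_{Z_t})$.

In both cases, therefore, $x^t$ is the unique optimal solution of $(P_S)$ whenever
$$Z_t\subseteq S\subseteq M-V_t.\tag{3}$$
For such $S$ we have $E_S=Z_t$ and $V_S=V_t$, and by (C3) the greedy choice is $v_t$.

The initial set satisfies (3). Suppose that (3) holds through iteration $t<T$. The value has then decreased at every iteration, so
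$$S_{t+1}=\bigcup_{\max\{1,t-k+1\}\le s\le t}(Z_s\cup v_s).$$
This set misses $V_{t+1}$, by (C1) and the definition of $Z_s$. A member of $Z_{t+1}$ lies in $v_t$ if it is in $V_t$, and in $Z_t$ otherwise. Hence (3) holds at iteration $t+1$. ∎

### Codes

Consider words in the letters $0,1,\dots,k,\ast,\circ$, where each position stands for a constraint. The letter $j$ will mean "violated at times congruent to $j$ modulo $K$." The letter $\ast$ will mean "violated but not yet added," and $\circ$ will mean "tight."

Say that a word $c$ *$j$-meets* $c'$ if at some position $c$ has $j$ or $\ast$ while $c'$ has $\circ$. An *$(L,a,u)$-code* is a set of words of length $L$ with two properties:

- every word has $u$ stars and $a$ copies of each of $0,\dots,k$;
- $c$ $j$-meets $c'$ for all distinct words $c,c'$ and all $j\in\{0,\dots,k\}$.

The next lemma is an instance of the construction of Gargano, Körner and Vaccaro [6]. We include their argument for completeness.

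**Lemma 2.2:** Let $\nu\ge1$ and $\alpha,\beta\ge0$ be integers with $K\alpha+\beta\le\nu$, and put $Q=\binom{\nu-k\alpha}{\beta}$. For each integer $\rho\ge1$ there is a code with
$$L=\rho^k\nu,\qquad a=\rho^k\alpha,\qquad u=\rho^k(\nu-K\alpha-\beta),$$
whose size $q$ satisfies $\liminf_{\rho\to\infty}q^{1/L}\ge Q^{1/\nu}$.

*Proof:* Let $\Omega$ be the set of words of length $\nu$ with $\beta$ circles and $\alpha$ copies of each numeral. Fix $j$. Label a word by the positions of each numeral other than $j$, together with the subword formed by its $j$'s and stars. Each label is borne by $Q$ words, one for each placement of the circles, so there are $H=|\Omega|/Q$ labels. Distinct words with the same label have different $\beta$-sets of circles within the same $\nu-k\alpha$ positions. Hence each $j$-meets the other.

We show by induction on $j$ that $\Omega_j=\Omega^{\rho^j}$ can be labelled by the integers modulo $H_j=H^{(\rho+1)^j}$ so that distinct words with the same label $i$-meet for all $i\le j$. The case $j=0$ has been done.

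Let $\pi$ be such a labelling of $\Omega_j$, with $j<k$. Labelling each factor $\Omega$ as above for the numeral $j+1$ gives a second labelling $\pi'$ of $\Omega_j$. It has $H^{\rho^j}\le H_j$ values, which we also regard as distinct integers modulo $H_j$. Give $(c_1,\dots,c_\rho)\in\Omega_{j+1}$ the label
$$\big(\pi(c_1),\ \pi(c_2)-\pi'(c_1),\ \dots,\ \pi(c_\rho)-\pi'(c_{\rho-1}),\ \pi'(c_\rho)\big).$$
There are $H_j^{\rho+1}=H_{j+1}$ possible labels. If two distinct words have the same label, then their first differing factors have equal $\pi$, and their last differing factors have equal $\pi'$. This completes the induction.

A largest label class in $\Omega_k$ is a code of size at least $Q^{\rho^k}H^{\rho^k-(\rho+1)^k}$. ∎

We shall always have $Q>1$. After discarding at most three words, we may therefore assume for large $\rho$ that $q$ is a positive multiple of 4.

### A Counter

Fix an $(L,a,u)$-code and identify its words with the integers modulo $q$. The scripts will run a counter with $R\ge2$ places, each holding a codeword. A place that is not being changed cycles through its $K$ numerals. The place being changed is withdrawn, and a few extra constraints record what is missing. (Oscillating counters with extra coordinates for the junctions also occur in lower bounds for policy iteration [8].)

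For $0\le\tau<q^R$ let $d_1(\tau),\dots,d_R(\tau)$ be the digits of $\tau$ in base $q$, least significant first, and put $d_{R+1}=0$. We use the modular Gray code
$$w_l(\tau)=d_l(\tau)-d_{l+1}(\tau)\pmod q,\qquad 1\le l\le R.$$
The vector $w(\tau)$ determines $\tau$. In passing from $\tau-1$ to $\tau$, an initial segment of the digits increases by one modulo $q$. So $w(\tau)$ differs from $w(\tau-1)$ in exactly one place, which we call $i(\tau)$.

For $2\le\tau\le q^R-3$, the *signature* $\mathrm{sig}(\tau)$ consists of four *place tokens* and four *word tokens*:
$$\big(\tau\bmod4,\ e,\ \text{place } i(\tau+e)\big),\qquad \big(\tau\bmod4,\ e,\ \text{word } w_{i(\tau+e)}(\tau)\big),\qquad e=-1,0,1,2.$$
There are $16(R+q)$ possible tokens. Any four consecutive signatures are pairwise disjoint.

Take $R$ disjoint *blocks* of $L$ constraints. Let $G(\tau,j)$ contain, from each block $l\ne i(\tau)$, the positions at which the word $w_l(\tau)$ has $j$ or $\ast$. It contains nothing from block $i(\tau)$.

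**Lemma 2.3:** Let $3\le\sigma\le\tau-2$ and $\tau\le q^R-4$, and suppose that
$$\mathrm{sig}(\sigma)\subseteq\mathrm{sig}(\tau-1)\cup\mathrm{sig}(\tau)\cup\mathrm{sig}(\tau+1).$$
Then each $G(\sigma,j)$ has a member that lies outside blocks $i(\tau)$ and $i(\tau+1)$, and in none of the sets $G(\tau,j')$, $G(\tau+1,j')$.

*Proof:* The residues modulo 4 show that $\mathrm{sig}(\sigma)=\mathrm{sig}(\tau')$ for some $\tau'\in\{\tau-1,\tau,\tau+1\}$. Hence the set $I=\{i(\sigma+e):-1\le e\le2\}$ equals $\{i(\tau'+e):-1\le e\le2\}$, and $w(\sigma)$ agrees with $w(\tau')$ on $I$. Since $\sigma\ne\tau'$, these vectors differ at some $l\notin I$.

The set $I$ contains $i(\sigma)$, $i(\tau)$ and $i(\tau+1)$. Thus block $l$ contributes to $G(\sigma,j)$, and
$$w_l(\tau-1)=w_l(\tau)=w_l(\tau+1)\ne w_l(\sigma).$$
Take a position of block $l$ at which $w_l(\sigma)$ has $j$ or $\ast$ and $w_l(\tau)$ has $\circ$. ∎

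**Lemma 2.4:** There is a script of width $r$ and length at least $q^R-6$ in each of the following cases.

(A) $u=0$, $\ r\ge(R-1)a+8$, and $m\ge RL+16K(R+q)$.

(B) The number $z=r-1-(R-1)a$ is non-negative, and $m\ge RL+16(R+q)+4J+Kz$. Here $J$ is the least multiple of $K$ with $J\ge u+8+K$.

*Proof:* In case (A) put $J=K$. The script is divided into *stages* $\tau=3,\dots,q^R-4$, each with steps $p=0,\dots,J-1$. We write $t=(\tau,p)$ for $t=J(\tau-3)+p+1$, so that $T=J(q^R-6)$. One further stage supplies $V_{T+1},\dots,V_{T+k}$. Note that $U_t$ involves only stages $\tau$ and $\tau+1$. Constraints not mentioned below belong to no $V_t$.

(A) Besides the blocks, use $K$ disjoint copies of the set of tokens, numbered $0,\dots,k$. Put
$$V_{(\tau,p)}=G(\tau,p)\cup\big(\text{copy $p$ of }\mathrm{sig}(\tau)\big).$$
Any $K$ consecutive sets have different values of $p$. A block that contributes to two consecutive stages carries the same word in both, and there are no stars. So any $K$ consecutive sets are pairwise disjoint. Thus $v_t=V_t$, a set of size $(R-1)a+8$, and (C1) and (C3) hold.

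For (C2), suppose that $s=(\sigma,p')$ precedes $t=(\tau,p)$ and $V_s\subseteq U_t$. In copy $p'$, the set $U_t$ consists of $\mathrm{sig}(\tau)$ if $p'\ge p$, and of $\mathrm{sig}(\tau+1)$ if $p'<p$. This excludes both $\sigma=\tau$ and $\sigma=\tau-1$. Lemma 2.3 now gives a member of $V_s-U_t$, a contradiction.

(B) Besides the blocks, use one copy of the tokens, $K$ disjoint *pads* of $z$ constraints each, and $4J$ *fillers* named by the pairs $(\tau\bmod4,p)$. The *queue* $h_0,\dots,h_{J-1}$ of stage $\tau$ lists, in order:

- the $u$ positions of block $i(\tau)$ at which its former word $w_{i(\tau)}(\tau-1)$ has a star, from left to right;
- the eight tokens of $\mathrm{sig}(\tau-1)$, ordered by kind and by $e$;
- the fillers $h_p=(\tau\bmod 4,p)$ for $p\ge u+8$.

With $j=p\bmod K$, put
$$V_{(\tau,p)}=G(\tau,j)\cup\mathrm{sig}(\tau)\cup\{h_p,\dots,h_{J-1}\}\cup(\text{pad } j).$$

Let $t=(\tau,p)$. The members of $V_t$ are of three sorts.

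First, $h_p$ is absent from all of $V_{t+1},\dots,V_{t+K}$. If it is a star or a token, then $p+K\le J-1$, so these sets belong to stage $\tau$, in which $h_p$ does not recur. If it is a filler, it recurs neither in this stage nor in the next.

Second, pad $j$ and the $(R-1)a$ positions of $G(\tau,j)$ bearing the numeral $j$ are absent from $V_{t+1},\dots,V_{t+k}$. Those sets use other values of $j$, because $K$ divides $J$. In them, a block $l\ne i(\tau)$ either still carries the word $w_l(\tau)$ or contributes only stars of that word.

Third, every other member of $V_t$ lies in $V_{t+1}$. Within a stage this is immediate. At the end of the stage, $\mathrm{sig}(\tau)$ and any stars in block $i(\tau+1)$ pass into the new queue, and the other stars pass into $G(\tau+1,0)$.

Thus $v_t$ consists of the first two sorts, and $|v_t|=1+z+(R-1)a=r$. This proves (C1) and (C3).

For (C2), let $s=(\sigma,p')$ precede $t$. If $\sigma=\tau$, then $h_{p-1}\in V_s$, and $h_{p-1}\notin U_t$ by the first observation applied at $t-1$. If $\sigma=\tau-1$, the last filler of stage $\sigma$ lies in $V_s-U_t$. If $\sigma\le\tau-2$ and $V_s\subseteq U_t$, then the hypothesis of Lemma 2.3 holds. The member of $V_s$ that it supplies lies in neither of the queues of stages $\tau$ and $\tau+1$. It is therefore outside $U_t$, a contradiction. ∎

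The next lemma uses the standard representation of a dynamic program by flows (cf. [13]).

**Lemma 2.5:** For a fixed code, each script of Lemma 2.4 has a linear realization as in Lemma 2.1 in which $X$ is the set of unit flows through an acyclic network with $O(R)$ arcs. The coefficients are integers of $O(R+\log m)$ bits.

*Proof:* For $t=(\tau,p)\le T$, the *header* of $t$ consists of $p$, $\tau\bmod4$, and the word tokens of $\mathrm{sig}(\tau-1)$, $\mathrm{sig}(\tau)$ and $\mathrm{sig}(\tau+1)$. For $1\le l\le R$, its $l$-th *record* consists of the header and the digits $d_l,d_{l+1}$ of the seven numbers $\tau-3,\dots,\tau+3$. The number of possible records is bounded independently of $R$.

Let layer $l$ have one node for each $l$-th record that occurs. Join nodes in consecutive layers if they are records of a common $t$. Join a source to all of layer 1, and all of layer $R$ to a sink. Each $t$ gives a different path, whose incidence vector we call $x^t$.

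There are no other paths. Along any path the header is constant and overlapping digits agree, so the path spells out seven integers in $[0,q^R)$. One such integer is followed by its successor exactly when the following conditions hold:

- $d_1$ increases by one modulo $q$;
- for $1\le l\le R$, the digit $d_{l+1}$ increases by one modulo $q$ if $d_l$ passes from $q-1$ to $0$, and is otherwise unchanged.

Each condition concerns a single record, and every record on the path is genuine. The seven integers are therefore $\tau-3,\dots,\tau+3$ for some $3\le\tau\le q^R-4$.

The header is also correct for this $\tau$. The first record confirms $\tau\bmod4$, since 4 divides $q$. The $l$-th record displays $w_l$ for all seven integers, so it confirms every word token whose associated place is $l$.

The coordinate $y^t_h$ depends only on which of $V_t,\dots,V_{t+k}$ contain $h$. If $h$ is in block $l$, or is a place token naming $l$, this can be read from the $l$-th record. For any other $h$ it can be read from the header, and so from the first record. In the appropriate layer, assign this value as the coefficient of $g_h$ on every arc entering the node, and assign zero in the other layers. Then $g(x^t)=y^t$.

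Likewise,
$$-t=3J-p-1-J\sum_l q^{l-1}d_l(\tau)$$
is a sum of terms each read from one record, which gives the coefficients of $f$. Finally, add an arc from source to sink with $f=-(T+1)$ and $g=0$, to serve as $x^{T+1}$. The unit flows through an acyclic network form the convex hull of its paths. Every coefficient is $O(mq^R)$. ∎

**Proof of Th. 2.1:** Theorem 1.1 and (1) give $\limsup N^{1/m}\le\Gamma$. The programs of Lemmas 2.1 and 2.5 are feasible, so it remains to obtain from Lemma 2.4 a script of length at least $\gamma^m$.

*Case 1: $\lambda_k>2^{1-k\theta}$.* Given $\nu$, choose $\alpha$ to maximize $\binom{\nu-k\alpha}{\alpha}$ over $0\le\alpha\le\nu/K$, and put $\beta=\nu-K\alpha$. This maximum is $Q$, and by (1) we have $Q\ge\lambda_k^{\nu-k}/(\nu+1)$. Fix $\nu$ so large that $Q^{1/\nu}$ exceeds both $\gamma$ and $2^{1-k\theta}$. Since $Q\le2^{\nu-k\alpha}$, it follows that $\alpha/\nu<\theta$.

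By Lemma 2.2, fix a code with $u=0$, $a/L=\alpha/\nu$ and $q^{1/(L+16K)}>\gamma$. Take
$$R=\left\lfloor\frac{m-16Kq}{L+16K}\right\rfloor.$$
For large $m$ we have $(R-1)a+8\le\alpha m/\nu+8\le r$. So Lemma 2.4(A) applies, and $q^R-6\ge\gamma^m$.

*Case 2: $\lambda_k\le2^{1-k\theta}$.* From $\lambda_k^{k+1}=\lambda_k^k+1>2\lambda_k^{k/2}$ we get $\lambda_k>2^{2/(k+2)}$. Hence $\theta<1/(k+2)$.

Given $\nu$, put $\alpha=\lfloor\theta\nu\rfloor$ and $\beta=\lfloor(\nu-k\alpha)/2\rfloor$. Then $K\alpha+\beta\le(\nu+(k+2)\alpha)/2\le\nu$. As $\nu\to\infty$ we have $Q^{1/\nu}\to2^{1-k\theta}$ and $\alpha/\nu\to\theta$. So we may fix $\nu$ with $Q^{(1-K\theta)/(\nu-K\alpha)}>\gamma$. By Lemma 2.2, fix a code with $a\le\theta L$ and
$$q^{\kappa}>\gamma,\qquad\text{where }\ \kappa=\frac{1-K\theta}{L+16-Ka}>0.$$

The number of constraints required in Lemma 2.4(B) is $R(L+16-Ka)+Kr$ plus a constant. Take the largest $R$ for which this is at most $m$. Then $R/m\to\kappa$, so $q^R-6\ge\gamma^m$ for large $m$.

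It remains to check that $z\ge0$. If $a=0$, then $z=r-1$. If $a>0$, then $\theta>0$ and $a<\theta(L+16)$, which is equivalent to $\kappa a<\theta$. Hence $z/m\to\theta-\kappa a>0$. ∎

## III. DISCUSSION

Theorem 2.1 measures one side of Geoffrion's compromise. Enlarging $v$ lowers the worst-case base from 2 until $\theta$ reaches
$$\theta_k=\frac{1-\log_2\lambda_k}{k},$$
and has no effect on the base after that.

| age limit $k$ | least base $\lambda_k$ | threshold $\theta_k$ |
|---|---|---|
| 1 | 1.618 | 0.306 |
| 2 | 1.466 | 0.224 |
| 3 | 1.380 | 0.178 |

For the original procedure, then, adding the most violated constraints up to a limit of $0.31m$ gives the same base as adding all of them. Below the threshold only the product $k\theta$ matters, so patience and width can be traded against each other. If $o(m)$ constraints are added at a time, no fixed age limit improves on the base 2. That is the rate suggested by simply counting the subsets of $M$, as in the termination proof of [7].

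These are worst-case statements, and the lower bounds are asymptotic for fixed $k$. The codes are long, the constants in Theorem 2.1(b) are large, and the violations are exponentially larger than the slacks. We make no claim about typical or well-scaled problems.

Finally, as in [7], the constraints defining $X$ are always imposed and are not counted in $m$. In form (a) there are none, but the objective is nonlinear. One of these features is necessary for any base above $\varphi$.

To see this, suppose that $X=R^n$ and all the functions are affine. Each finite subproblem value is then the dual objective at a vertex of the dual polyhedron of $(P)$, which has at most $m$ facets. By McMullen's upper bound theorem such a polyhedron has $O(\varphi^m)$ vertices (see [2, Lemma 2]). A value persists for only $O(m)$ iterations, since $S$ grows while it does. So $O(m\varphi^m)$ subproblems suffice for every choice of $v$. We have not determined whether the base $\lambda_k$ is attained within this narrower class.
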